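# NEARLY SHARP SIGNAL THRESHOLDS FOR HIGH DIMENSIONAL CENSORED QUANTILE REGRESSION WITHOUT DENSITY SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

High dimensional censored quantile regression is used to find the covariates that act somewhere on an interval of quantile levels. We ask how large such an effect must be. The conditional quantiles are assumed linear, with at most $s$ of the $p\ge n$ covariates active at each level. The conditional densities are bounded above and below on the interval and have regular lower tails, but need not be continuous. The covariates are bounded and satisfy sub-Gaussian and overlap conditions. Censoring is conditionally independent and satisfies positivity, and its law is otherwise arbitrary and unknown.

Put $\rho=\sqrt{s\log p/n}$. Consider an effect, away from the endpoints of the interval, that rises from zero within a range of levels of length $w\ge\rho^2$. The value $w=1$ covers effects of any shape. We show that it can be selected, with high probability and without false selections, once its height is of order
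$$\sqrt{w\log p/n}+\rho\sqrt{\min(w,\rho)}.$$
For binary covariates and $p\ge s^2$, no method does better, even without censoring. Both statements hold up to powers of $\log n$ in the second term. Localized effects can therefore be found far below the root-$n$ scale. For effects of arbitrary shape, the threshold $\sqrt{\log p/n}$ is attainable up to $s\approx n^{1/3}$ and not beyond, apart from logarithms. The selector does not run in polynomial time when $s$ grows.

*Key words and phrases.* Censored quantile regression, variable selection, varying covariate effects, minimax signal strength, covariate balancing.

## 1. Introduction

Survival studies with many candidate covariates often aim to learn which of them matter. A covariate may change early survival and leave late survival untouched, and models with constant effects can miss it. Quantile regression describes such behavior through a coefficient function $\beta_j(\tau)$ of the quantile level $\tau$.

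For a fixed number of covariates, censored quantile regression (CQR) under conditionally independent censoring was developed by Portnoy (2003), Peng and Huang (2008) and Huang (2010). For complete data in high dimensions, Belloni and Chernozhukov (2011) studied the penalized quantile process. Zheng, Peng and He (2015) proposed to select the covariates that are active anywhere on an interval $[\tau_L,\tau_U]$, and called this the globally concerned approach.

Zheng, Peng and He (2018) carried this approach to censored data. With $s$ relevant covariates, their selection guarantee needs $\sup_\tau|\beta_j(\tau)|$ to be of order at least $e^{Cs}\sqrt{s\log p/n}$. They noted that their analysis permits $s=o(\log n)$ but cannot reach the growth $o(n^{1/3})$ of He and Shao (2000). He, Pan, Tan and Zhou (2022) obtained the estimation rate $\sqrt{s\log p/n}$ for $n\gtrsim s^3\log p$, which permits selection at that signal strength. Both papers assume Lipschitz densities and essentially no censoring below an initial quantile. Fei, Zheng, Hong and Li (2023) treated inference. For complete data, see also Tan, Wang and Zhou (2022) on weak signals at a single level, and Jacobson, Ham and Sherwood (2026) on global selection and testing.

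These results give sufficient signal strengths. In this paper we determine the necessary one, up to logarithms, over a class of models with no smoothness assumption on the densities. The class is defined by Conditions (C1)–(C4) in Section 4.1, which concern the design, the size of the densities, positivity and sparsity. Signals are measured at a small distance from $\tau_L$ and $\tau_U$, and the lower bounds are for binary covariates with $p\ge n\vee s^2$. There are three conclusions.

First, the height of an effect does not by itself determine whether it can be found. For bounded $s$, an effect confined to levels of length $w\ge\rho^2$ has threshold of exact order $\sqrt{w\log p/n}$. This can be as small as $\log p/n$, the square of the usual benchmark.

Second, for effects of arbitrary shape the threshold is
$$\sqrt{\log p/n}+(s\log p/n)^{3/4},$$
up to powers of $\log n$ in the second term. The dependence on $s$ thus disappears when $s^3\log p\log n\le n$. The second term arises because the other coefficients locate each quantile hyperplane only to within about $\rho$. An effect slightly narrower than $\rho$, with height slightly below $\rho^{3/2}$, is hidden by this uncertainty. The exponent $3/4$ is familiar from the remainder in Bahadur's (1966) representation. Here it limits every procedure.

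Third, unknown censoring does not change these rates. The lower bounds use uncensored data. The upper bound allows censoring that has atoms, occurs arbitrarily early and depends on all $p$ covariates.

The selector compares cumulative hazards across values of a covariate, inside slabs between sparse hyperplanes. Scanning over slabs follows the multiscale tradition of Dümbgen and Spokoiny (2001) and Arias-Castro, Donoho and Huo (2005). Inverse probability weights cannot be estimated under our assumptions, so we use balancing weights with a regression correction, as in Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Because risk sets depend on the outcomes, we choose the weights one subject at a time. This step uses the minimax idea of Blackwell (1956), the defensive forecasting of Vovk, Takemura and Shafer (2005), and the product weights of Cesa-Bianchi, Mansour and Stoltz (2007).

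The lower bound hides a perturbation with many vanishing moments along an unknown direction. Diakonikolas, Kane and Stewart (2017) used that device for computational lower bounds. Ours is information theoretic and compares two draws from a posterior, an idea common in planted problems [see Reeves, Xu and Zadik (2019)].

Section 2 gives the model and Section 3 the procedure. Section 4 states the results, and Section 5 gives examples and limitations. All proofs are in the Appendices.

## 2. Preliminaries

### 2.1. Censored quantile regression

Let $T$ be a survival time on a chosen scale, such as the logarithmic one, and let $C\le\infty$ be the censoring time. The covariate vector $\mathbf Z=(Z^{(0)},\dots,Z^{(p)})^T$ takes values in $\mathcal Z=\{1\}\times[-1,1]^p$. We assume that $T$ and $C$ are independent given $\mathbf Z$. We observe $2n$ independent copies of $(\mathbf Z,X,\Delta)$, where $X=T\wedge C$, $\Delta=1\{T\le C\}$ and $n\ge2$.

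Fix $0<\tau_L<\tau_U<1$. The conditional quantiles of $T$ satisfy
$$Q(\tau|\mathbf z)=\mathbf z^T\boldsymbol\beta(\tau),\qquad 0<\tau\le\tau_U. \tag{1}$$
The entries of a coefficient vector other than the intercept are called slopes. Let $H(u)=-\log(1-u)$. Under Condition (C2) below, the cumulative hazard at $t<Q(\tau_U|\mathbf z)$ is
$$\Lambda(t|\mathbf z)=\int_0^{\tau_U}1\{\mathbf z^T\boldsymbol\beta(u)\le t\}\,dH(u). \tag{2}$$
We use (2) for every $\mathbf z\in\mathcal Z$, and write $\Lambda(J|\mathbf z)$ for its increment over an interval $J$.

### 2.2. Heights and widths of effects

The target of globally concerned selection is
$$S^*=\{j\ge1:\beta_j(\tau)\ne0\text{ for some }\tau\in[\tau_L,\tau_U]\}.$$
A covariate outside $S^*$ may still act at other levels and may affect censoring. Let $s\ge1$ bound the number of nonzero slopes at any one level, and put
$$L=\log(p\vee n),\qquad \rho=\sqrt{sL/n},\qquad \epsilon=\rho\sqrt{\log n}.$$
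Signals are measured on $\mathcal T=[\tau_L+C_4\epsilon,\ \tau_U-C_4\epsilon]$, where $C_4$ is a constant.

For $a>0$ and $0<w<1$, let $S(a,w)$ be the set of $j\ge1$ for which there are $\tau,\tau'\in\mathcal T$ with
$$|\beta_j(\tau)|\ge a,\qquad \beta_j(\tau')=0,\qquad |\tau-\tau'|\le w.$$
Let $S(a,1)=\{j\ge1:\sup_{\mathcal T}|\beta_j|\ge a\}$. We call $a$ the height and $w$ the width. We seek one selector $\hat S$ with $S(a,w)\subseteq\hat S\subseteq S^*$ for all $w$, with $a=a(w)$ as small as possible.

## 3. Proposed methods

The procedure uses $s$, the constant $K$ of Section 4.1, and a known mean zero probability measure $\mu$ on $[-1,1]$. Examples of $\mu$ are the uniform laws on $\{-1,1\}$ and on $[-1,1]$. The constants $A,C_1,\dots,C_5$ are chosen sufficiently large, in that order, depending only on $K,\tau_L,\tau_U$.

Let $\tau_k=1-e^{-k/n}$ for $0\le k\le N=\lfloor nH(\tau_U)\rfloor$. Let $\mathcal N$ be the set of vectors with at most $s$ nonzero slopes and all entries in $n^{-A}\mathbb Z\cap[-n^A,n^A]$. Then $|\mathcal N|\ge np$, and $\log|\mathcal N|$ is at most a constant times $sL$.

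### 3.1. Balanced estimation of hazard contrasts

Take one half of the sample, indexed by $i=1,\dots,n$, and fix a coordinate $j$. Write $x_i=Z_i^{(j)}$, and let $\mathbf Z_i(x)$ be $\mathbf Z_i$ with its $j$th entry replaced by $x$. For $j\ge1$, $x$ ranges over $[-1,1]$ and $\mu_j=\mu$. For $j=0$, $x$ equals 1 and $\mu_0$ is the point mass at 1.

Let signs $\kappa_i=\pm1$ and possibly empty intervals $I_i$ be determined by the remaining covariates and the other half of the sample. We estimate the contrast
$$\theta=\frac1n\sum_{i=1}^n\kappa_i\int x\,\Lambda(I_i|\mathbf Z_i(x))\,\mu_j(dx). \tag{3}$$

Put $c_0=(1-\tau_U)/K^2$. Subject $i$ receives a weight $h_i(x,t)\in[1/K,1/c_0]$, nondecreasing in $t$. Its imbalance at $\mathbf v\in\mathcal N$ is
$$D_i(\mathbf v)=\kappa_i\Big[x_ih_i(x_i,\mathbf Z_i^T\mathbf v)1\{\mathbf Z_i^T\mathbf v\in I_i,\ \mathbf Z_i^T\mathbf v\le X_i\}-\int x1\{\mathbf Z_i(x)^T\mathbf v\in I_i\}\mu_j(dx)\Big].$$
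Add a symbol $\varnothing$ with $D_i(\varnothing)=0$. Note that $|D_i|\le B:=1+1/c_0$.

For $\mathbf v,\mathbf v'\in\mathcal N\cup\{\varnothing\}$ and $\eta\in\{2^{-l}/(4B):l=0,\dots,\lceil\log_2n\rceil\}$, define
$$W_i(\mathbf v,\mathbf v',\eta)=\prod_{l\le i}\big[1+\eta\{D_l(\mathbf v)-D_l(\mathbf v')\}\big],\qquad W_0=1,$$
$$\lambda_i(\mathbf v)=\sum_{\mathbf v',\eta}\eta\{W_{i-1}(\mathbf v,\mathbf v',\eta)-W_{i-1}(\mathbf v',\mathbf v,\eta)\}.$$
The weights are chosen recursively in $i$. For each $x$, write $t_{\mathbf v}=\mathbf Z_i(x)^T\mathbf v$ and choose $h_i(x,\cdot)$ so that
$$\kappa_ix\sum_{\mathbf v\in\mathcal N}\lambda_i(\mathbf v)1\{t_{\mathbf v}\in I_i\}\{h_i(x,t_{\mathbf v})R(t_{\mathbf v})-1\}\le0 \tag{4}$$
for every nonincreasing function $R$ on $I_i$ with values in $[c_0,K]$. Lemma C.1 shows that this is possible. In the analysis, $R$ will contain the unknown probability of being at risk.

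Given a reference list $\mathbf u_1,\dots,\mathbf u_N\in\mathcal N\cup\{\varnothing\}$ that does not depend on this half, set
$$\hat\theta=\frac1n\sum_{i=1}^n\Big[\kappa_ix_ih_i(x_i,X_i)\Delta_i1\{X_i\in I_i\}-\frac1n\sum_{k=1}^ND_i(\mathbf u_k)\Big]. \tag{5}$$
We call $\hat\theta$ *uncorrected* if every $\mathbf u_k$ is $\varnothing$.

### 3.2. The pilot estimator

This step uses the first half and $j=0$. For $\mathbf b,\mathbf b'\in\mathcal N$, take $\kappa_i=1$. Let $I_i=(-\infty,\mathbf Z_i^T\mathbf b]$ if $\mathbf Z_i^T\mathbf b<\mathbf Z_i^T\mathbf b'$, and let $I_i$ be empty otherwise. Denote the uncorrected estimate by $\hat\theta_0(\mathbf b,\mathbf b')$.

Call $\mathbf b$ feasible at level $k\ge1$ if
$$\hat\theta_0(\mathbf b,\mathbf b')\ge\frac kn\cdot\frac1n\sum_i1\{\mathbf Z_i^T\mathbf b<\mathbf Z_i^T\mathbf b'\}-C_1\rho\qquad\text{for all }\mathbf b'\in\mathcal N. \tag{6}$$
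Let $\tilde{\boldsymbol\beta}_k$ minimize $\sum_i\mathbf Z_i^T\mathbf b$ over the feasible vectors, and set it to zero if there are none. This is a one-sided form of the pairwise comparisons of Yatracos (1985).

### 3.3. The selector

This step uses the second half. Let $\mathcal K=\{k:\tau_k\in\mathcal T\}$ and fix $j\ge1$. Let $\tilde{\mathbf b}_k$ be $\tilde{\boldsymbol\beta}_k$ with its $j$th entry set to zero. Call $\mathbf b\in\mathcal N$ *eligible* if $b_j=0$ and $\max_i|\mathbf Z_i^T(\mathbf b-\tilde{\mathbf b}_k)|\le C_3\epsilon$ for some $k\in\mathcal K$. For eligible $\mathbf b$, put
$$\theta_j(\mathbf b)=\frac1n\sum_i\int x\,\Lambda(\mathbf Z_i^T\mathbf b|\mathbf Z_i(x))\,\mu(dx).$$
By convention $\mathbf Z_i^T\tilde{\mathbf b}_0=-\infty$ and $\theta_j(\tilde{\mathbf b}_0)=0$.

A difference $\theta_j(\mathbf b)-\theta_j(\mathbf b')$ has the form (3), where $I_i$ is the interval between the two hyperplanes and $\kappa_i$ is its orientation. We include $j$ in $\hat S$ if any of the following occurs.

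(a) (Pilot) $|\tilde\beta_{k,j}|>C_2\rho$ for some $k\in\mathcal K$.

(b) (All slabs) For some eligible $\mathbf b,\mathbf b'$, the uncorrected estimate of $\theta_j(\mathbf b)-\theta_j(\mathbf b')$ exceeds in absolute value
$$C_5\Big[\rho\Big\{n^{-1}\sum_i|\mathbf Z_i^T(\mathbf b-\mathbf b')|\Big\}^{1/2}+\rho^2\Big].$$

(c) (Fitted slabs) For some $k\in\mathcal K$ and $k'\in\mathcal K\cup\{0\}$, the estimate of $\theta_j(\tilde{\mathbf b}_k)-\theta_j(\tilde{\mathbf b}_{k'})$ with reference list $\tilde{\boldsymbol\beta}_1,\dots,\tilde{\boldsymbol\beta}_N$ exceeds in absolute value
$$C_5\big[\sqrt{|\tau_k-\tau_{k'}|L/n}+\rho\sqrt\epsilon\,\big].$$

Test (c) examines few slabs, so its stochastic error does not involve $s$. Test (b) pays for a search over all sparse hyperplanes, but we need it only on thin slabs, where the variance is small.

## 4. Theoretical studies

### 4.1. Notation and regularity conditions

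Unnumbered constants $c,C>0$ depend only on $K,\tau_L,\tau_U$ and may change between occurrences. The same holds for the constants implicit in $\asymp$. Let $\mathbb E_n$ denote an average over one half of the sample, and let $\|Y\|_{\psi_2}=\inf\{t>0:Ee^{Y^2/t^2}\le2\}$. We assume the following for some $K\ge1$.

(C1) (*Covariates*) The variance of $\mu$ is at least $1/K$. For each $j\ge1$, the law of $Z^{(j)}$ given the other covariates has a $\mu$-density with values in $[1/K,K]$. Also, $\|\mathbf Z^T\mathbf v\|_{\psi_2}\le KE|\mathbf Z^T\mathbf v|$ whenever $\mathbf v$ has at most $2s$ nonzero slopes.

(C2) (*Size of the densities*) Model (1) holds, $\boldsymbol\beta$ is locally absolutely continuous and $\|\boldsymbol\beta(\tau_U)\|_\infty\le K$. There is a positive function $q$ on $(0,\tau_U]$ with $q(\tau_U)=1$ and $q(u)\le Kq(\tau)$ whenever $1/2\le u/\tau\le2$, such that
$$q(\tau)/K\le\mathbf z^T\boldsymbol\beta'(\tau)\le Kq(\tau)\qquad\text{for all }\mathbf z\in\mathcal Z\text{ and almost all }\tau.$$

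(C3) (*Positivity*) $\Pr\{C\ge Q(\tau_U|\mathbf Z)\mid\mathbf Z\}\ge1/K$.

(C4) (*Sparsity*) For each $\tau\le\tau_U$, $\boldsymbol\beta(\tau)$ has at most $s$ nonzero slopes.

In (C1), the dependence among the covariates is unknown. Since $1/\mathbf z^T\boldsymbol\beta'(\tau)$ is the conditional density at the $\tau$th quantile, (C2) bounds that density above and below on $[\tau_L,\tau_U]$. The unknown function $q$ allows normal, logistic, extreme value and polynomial lower tails. Condition (C4) does not bound $|S^*|$.

These conditions and those of Zheng, Peng and He (2018) are not nested. We require more of the design and of the lower tail. We do not require smooth densities, a density for censoring, light early censoring or a fixed number of relevant covariates.

### 4.2. Theoretical properties of the proposed selector

We begin with the pilot. The expectation below is over a new covariate vector.

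**PROPOSITION 4.1.** *Suppose that (C1)–(C4) hold and $\epsilon\le c$. With probability at least $1-C/n$,*
$$E|\mathbf Z^T\{\tilde{\boldsymbol\beta}_k-\boldsymbol\beta(\tau_k)\}|\le C\rho\,q(\tau_k)\qquad\text{for all }k\text{ with }\tau_k\ge C\rho.$$

The selector detects effects that are much smaller than this estimation error.

**THEOREM 4.1.** *Suppose that (C1)–(C4) hold and $\epsilon\le c$. Let*
$$a_n(w)=\sqrt{wL/n}+\rho\sqrt{w\wedge\epsilon}.$$
*With probability at least $1-C/n$,*
$$S(Ca_n(w),w)\subseteq\hat S\subseteq S^*\qquad\text{for all }w\in[\rho^2,1].$$

The theorem places no signal condition on the other covariates, and the procedure does not use $w$.

### 4.3. Lower bounds

**THEOREM 4.2.** *Let $\mu$ be uniform on $\{-1,1\}$, and let $K$ exceed a constant that depends on $\tau_L,\tau_U$. Suppose that $p\ge n\vee s^2$, $\epsilon\le c$ and $w\in[\rho^2,1]$. For $r=\rho$ or $r=\sqrt{s/n}$, put*
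$$a=c\big\{\sqrt{wL/n}+r\sqrt{w\wedge r}\,(\log n)^{-3/2}\big\}.$$
*For every selector $\check S$, there is a law satisfying (C1)–(C4), with independent covariates and no censoring, under which*
$$\Pr\{S(a,w)\subseteq\check S\subseteq S^*\}\le2/3.$$
*If $r=\sqrt{s/n}$, the law can be chosen so that each covariate in $S^*\setminus S(a,w)$ has a constant coefficient of at least $1/2$. If $w=1$, the conditional densities can also be taken Hölder continuous of order $1/2$ with constant $C$.*

With $r=\rho$, the first terms in the two theorems agree in order. The second terms differ by a factor of at most $C(\log n)^{7/4}$. The case $r=\sqrt{s/n}$ shows that the obstruction remains when every other relevant covariate is strong. Taking $w=1$ gives a result on exact recovery.

**COROLLARY 4.1.** *Under the conditions of Theorem 4.1, $\Pr(\hat S=S^*)\ge1-C/n$ if*
$$\min_{j\in S^*}\sup_{\mathcal T}|\beta_j|\ge C\big\{\sqrt{L/n}+(sL/n)^{3/4}(\log n)^{1/4}\big\}.$$
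*In the setting of Theorem 4.2, if the right side is replaced by*
$$c\big\{\sqrt{L/n}+(s/n)^{3/4}(\log n)^{-3/2}\big\},$$
*then no selector recovers $S^*$ with probability above $2/3$ under every law that satisfies the condition.*

In particular, signals of order $\sqrt{L/n}$ suffice when $s^3L\log n\le n$. In the setting of Theorem 4.2, they do not suffice when $s^3/\{nL^2(\log n)^6\}\to\infty$.

## 5. Examples and limitations

*Example* (I). Setup (IV) of Zheng, Peng and He (2018) has two covariates that act on disjoint ranges of levels. Consider $J$ such covariates, with a design and censoring that satisfy (C1) and (C3). Let $\beta_0(\tau)=\tau$, and divide the middle third of $[\tau_L,\tau_U]$ into $J$ equal intervals. Give each of the $J$ covariates a tent-shaped coefficient with slopes $\pm1/2$ on its own interval, and set the other coefficients to zero.

Here $s=1$, and all heights and widths are of order $1/J$. Since $a_n(w)\le2\rho\sqrt w$, Theorem 4.1 recovers all $J$ covariates when $n\ge CJL$ and $\epsilon\le c$. A signal condition of order $\sqrt{L/n}$ would require $n\gtrsim J^2L$.

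*Example* (II). Let $s$ be bounded. A bump of width $(L/n)^{1/3}$ and height $C(L/n)^{2/3}$ can have a bounded second derivative, and Theorem 4.1 selects it. Selection below the root-$n$ scale thus also occurs in smooth models.

The procedure searches over $(np)^{O(s)}$ hyperplanes and uses $s$, $K$ and $\mu$. It establishes what is statistically possible, and we have not implemented it. We do not determine the threshold for polynomial time methods, or for effects confined to within $C_4\epsilon$ of an endpoint. The upper bound applies to Lipschitz densities, but we do not claim that its second term is necessary in that smaller class.

## APPENDIX A: PROPOSITION A.1

Let $\mathbf v_k\in\mathcal N$ be the approximation to $\boldsymbol\beta(\tau_k)$ from Lemma C.2. In the setting of Section 3.1, condition on everything except the triples $(x_i,X_i,\Delta_i)$, $i\le n$, which remain independent.

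Call the intervals *admissible* if $I_i\subseteq(-\infty,Q(\tau_U|\mathbf Z_i(x)))$ for all $i$ and $x$. Define
$$m=\frac1n\sum_i\sup_x\Lambda(I_i|\mathbf Z_i(x)),\qquad d=\frac1n\sum_id_i,$$
$$d_i=\sup_{x,J}\frac1n\sum_{k=1}^N\big|1\{\mathbf Z_i(x)^T\mathbf v_k\in J\}-1\{\mathbf Z_i(x)^T\mathbf u_k\in J\}\big|.$$
Here $J$ ranges over the subintervals of $I_i$, and the second indicator is zero if $\mathbf u_k=\varnothing$.

**PROPOSITION A.1.** *Suppose that (C1)–(C4) hold, $\epsilon\le c$ and the intervals are admissible. For $y>0$, with conditional probability at least $1-2e^{-y}-|\mathcal N|^{-4}$,*
$$|\hat\theta-\theta|\le C\big\{\sqrt{my/n}+y/n+\rho\sqrt d+\rho^2\big\}. \tag{7}$$
*For the uncorrected estimate, with conditional probability at least $1-3|\mathcal N|^{-4}$,*
$$|\hat\theta-\theta|\le C(\rho\sqrt m+\rho^2). \tag{8}$$

A reference list with level error $d\approx\rho$ therefore leaves a bias of order $\rho^{3/2}$. No linearization in $\boldsymbol\beta$ is involved, which is why the densities need not be continuous.

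## APPENDIX B: TECHNICAL PROOFS

The assumption $\epsilon\le c$ makes $n$ as large, and $\rho$ as small, as we need.

**PROOF OF PROPOSITION A.1.** *Step 1: balance.* Let $\pi_i$ be the conditional $\mu_j$-density of $x_i$, and put
$$R_i(x,t)=\pi_i(x)\Pr\{X\ge t\mid\mathbf Z=\mathbf Z_i(x)\}.$$
By (C1), (C3) and admissibility, $R_i(x,\cdot)$ is nonincreasing with values in $[c_0,K]$ on $I_i$, for $\mu_j$-almost every $x$.

Let $W_i^+$ be the sum of $W_i(\mathbf v,\mathbf v',\eta)$ over all triples. Each summand is positive, and
$$W_i^+-W_{i-1}^+=\sum_{\mathbf v}\lambda_i(\mathbf v)D_i(\mathbf v).$$
The functions $\lambda_i$ and $h_i$ are determined by the earlier subjects. Given those subjects, the mean of this increment is the $\mu_j$-integral of the left side of (4) with $R=R_i(x,\cdot)$. Hence $W_i^+$ is a positive supermartingale.

By Markov's inequality, with probability at least $1-|\mathcal N|^{-4}$, every $\log W_n(\mathbf v,\mathbf v',\eta)$ is at most $\log(W_0^+|\mathcal N|^4)\le CsL$. Put $V(\mathbf v,\mathbf v')=\sum_i\{D_i(\mathbf v)-D_i(\mathbf v')\}^2$, so that $V\le4B^2n$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
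$$\sum_i\{D_i(\mathbf v)-D_i(\mathbf v')\}\le\eta V(\mathbf v,\mathbf v')+CsL/\eta.$$
The grid contains an $\eta$ within a factor 2 of $\min\{\sqrt{sL/V},1/(4B)\}$. Using it, and also exchanging $\mathbf v$ and $\mathbf v'$, we obtain for all pairs
$$\Big|\sum_i\{D_i(\mathbf v)-D_i(\mathbf v')\}\Big|\le C\big\{\sqrt{sL\,V(\mathbf v,\mathbf v')}+sL\big\}. \tag{9}$$

*Step 2: noise.* Let
$$\xi_i=\kappa_ix_i\Big[h_i(x_i,X_i)\Delta_i1\{X_i\in I_i\}-\int_{I_i}h_i(x_i,t)1\{X_i\ge t\}\,d\Lambda(t|\mathbf Z_i)\Big].$$
Conditional independence gives $\Pr(X\in dt,\Delta=1|\mathbf Z)=\Pr(X\ge t|\mathbf Z)\,d\Lambda(t|\mathbf Z)$. Given the earlier subjects and $\mathbf Z_i$, the two terms in brackets therefore have the same mean, which is at most $C\Lambda(I_i|\mathbf Z_i)$. Both terms lie in $[0,C]$.

Thus the $\xi_i$ are bounded martingale differences whose conditional variances sum to at most $Cnm$. For differences bounded by $b$ with variance sum at most $v$, Freedman's (1975) inequality bounds the absolute sum by $\sqrt{2vy}+2by/3$ with probability at least $1-2e^{-y}$. This gives the first two terms of (7).

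*Step 3: bias.* Since $h_i(x_i,\cdot)$ is monotone,
$$h_i(x_i,t)1\{t\in I_i,\ t\le X_i\}=\int_0^{1/c_0}1\{t\in J_u\}\,du, \tag{10}$$
where $J_u=\{t\in I_i:t\le X_i,\ h_i(x_i,t)>u\}$ is an interval. Applying (16) of Lemma C.2 to each $J_u$ and to $I_i$ yields
$$\hat\theta-\theta=\frac1n\sum_i\xi_i+\frac1{n^2}\sum_k\sum_i\{D_i(\mathbf v_k)-D_i(\mathbf u_k)\}+O(1/n).$$
Representation (10) also gives $\sum_k|D_i(\mathbf v_k)-D_i(\mathbf u_k)|\le Cnd_i$. As the $D_i$ are bounded, $\sum_kV(\mathbf v_k,\mathbf u_k)\le Cn^2d$. By (9), the Cauchy–Schwarz inequality and $N\le Cn$, the middle term is at most $C(\rho\sqrt d+\rho^2)$ in absolute value. This proves (7).

For the uncorrected estimate, (16) gives $d\le m+2/n$. Taking $y=4\log|\mathcal N|$ proves (8). □

**PROOF OF PROPOSITION 4.1.** The intervals for $\hat\theta_0(\mathbf b,\mathbf b')$ are admissible whenever $\mathbf b$ or $\mathbf b'$ is one of the $\mathbf v_k$. By (8) and a union bound, all these estimates are within $C\rho$ of their targets with probability at least $1-C/n$. Since $\Lambda(\mathbf z^T\mathbf v_k|\mathbf z)>(k-1)/n$, the vector $\mathbf v_k$ is then feasible at level $k$, provided $C_1$ is large.

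For a difference $\boldsymbol\delta$ of two points of $\mathcal N$, put $e(\boldsymbol\delta)=E|\mathbf Z^T\boldsymbol\delta|$. With probability at least $1-Ce^{-cn}$,
$$\mathbb E_n|\mathbf Z^T\boldsymbol\delta|\ge e(\boldsymbol\delta)/2,\qquad \mathbb E_n(\mathbf Z^T\boldsymbol\delta)^2\le2K^2e(\boldsymbol\delta)^2.$$
The first bound follows from (C1) and Hoeffding's inequality for sub-Gaussian variables. The second follows from Markov's inequality applied to $\exp\{\sum_i(\mathbf Z_i^T\boldsymbol\delta)^2/(Ke(\boldsymbol\delta))^2\}$, whose mean is at most $2^n$. Both are trivial if $e(\boldsymbol\delta)=0$. Since $\rho$ is small, they hold for all such $\boldsymbol\delta$ with probability at least $1-C/n$.

Work on these events and take $\boldsymbol\delta=\mathbf v_k-\tilde{\boldsymbol\beta}_k$. We may assume $e(\boldsymbol\delta)>0$. Minimality gives $\mathbb E_n\mathbf Z^T\boldsymbol\delta\ge0$, so $\mathbb E_n(\mathbf Z^T\boldsymbol\delta)_+\ge e(\boldsymbol\delta)/4$. By the Cauchy–Schwarz inequality, a fraction at least $c$ of the subjects have $\mathbf Z_i^T\boldsymbol\delta\ge e(\boldsymbol\delta)/8$.

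Inequality (6), with $\mathbf b=\tilde{\boldsymbol\beta}_k$ and $\mathbf b'=\mathbf v_k$, gives
$$\mathbb E_n\big[\{k/n-\Lambda(\mathbf Z^T\tilde{\boldsymbol\beta}_k|\mathbf Z)\}1\{\mathbf Z^T\boldsymbol\delta>0\}\big]\le C\rho.$$
Every summand is nonnegative. By (15), the left side is at least $c\min\{\tau_k,e(\boldsymbol\delta)/q(\tau_k)\}$. If $\tau_k$ exceeds a large multiple of $\rho$, it follows that $e(\boldsymbol\delta)\le C\rho q(\tau_k)$. Replacing $\mathbf v_k$ by $\boldsymbol\beta(\tau_k)$ adds at most $n^{-2}q(\tau_k)$. □

**PROOF OF THEOREM 4.1.** *Step 1: location of the hyperplanes.* Condition on a first half for which Proposition 4.1 holds. For every real $u$,
$$\int|x-u|\,\mu(dx)\ge\frac12\iint|x-x'|\,\mu(dx)\mu(dx')\ge\frac1{2K}.$$
Conditioning on the other covariates in (C1) therefore gives $|\delta_j|\le CE|\mathbf Z^T\boldsymbol\delta|$ for all $\boldsymbol\delta$ and $j\ge1$. Hence
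$$|\tilde\beta_{k,j}-\beta_j(\tau_k)|\le C\rho q(\tau_k)\qquad\text{whenever }\tau_k\ge C\rho.$$
For large $C_2$, test (a) selects no covariate outside $S^*$.

Apply the sub-Gaussian bound in (C1) to $\tilde{\boldsymbol\beta}_k-\mathbf v_k$, and take a union bound over $i$ and $k$. Together with the last display, this shows that with probability at least $1-C/n$, for every $j$,
$$|\mathbf Z_i(x)^T\{\tilde{\boldsymbol\beta}_k-\boldsymbol\beta(\tau_k)\}|\le C\epsilon q(\tau_k)\quad\text{for all }i,\ x\text{ and }\tau_k\ge C\rho. \tag{11}$$
For a fixed $j$, event (11) does not involve $(x_i,X_i,\Delta_i)$. We may thus apply Proposition A.1 on it.

Fix a $j$ that is not selected by (a), and assume (11). For $k\in\mathcal K$, let $\mathbf b_k$ be $\mathbf v_k$ with its $j$th entry set to zero. Then, for all $i$ and $x$,
$$|\mathbf Z_i^T(\mathbf b_k-\tilde{\mathbf b}_k)|\le C\epsilon,\qquad |\mathbf Z_i^T\tilde{\mathbf b}_k-Q(\tau_k|\mathbf Z_i(x))|\le C\epsilon.$$
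For large $C_3$, each $\mathbf b_k$ is eligible. For large $C_4$, every eligible $\mathbf b$ satisfies
$$Q(\tau_L|\mathbf Z_i(x))<\mathbf Z_i^T\mathbf b<Q(\tau_U|\mathbf Z_i(x))\qquad\text{for all }i,x, \tag{12}$$
and the same holds with $Q(\tau_k|\mathbf Z_i(0))$ in place of $\mathbf Z_i^T\mathbf b$. In particular, all intervals in (b) and (c) are admissible.

*Step 2: accuracy of the tests.* In (b), Lemma C.2(i) and (12) give $m\le C\mathbb E_n|\mathbf Z^T(\mathbf b-\mathbf b')|$. By (8), the estimation error is at most the threshold in (b) if $C_5$ is large.

In (c), $m\le C(|\tau_k-\tau_{k'}|+\epsilon)$. We claim that $d\le C\epsilon$. Fix $\mathbf z=\mathbf Z_i(x)$ and $J\subseteq I_i$. If exactly one of $\mathbf z^T\mathbf v_l$ and $\mathbf z^T\tilde{\boldsymbol\beta}_l$ lies in $J$, then a finite endpoint $t$ of $J$ lies between them. By (11) and (15), either $\tau_l\le C\epsilon$ or $|\Lambda(t|\mathbf z)-l/n|\le C\epsilon$. At most $Cn\epsilon$ indices $l$ qualify, which proves the claim.

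Now use (7) with $y=4L$. Each of $\sqrt{\epsilon L/n}$, $L/n$ and $\rho^2$ is at most $\rho\sqrt\epsilon$. So the estimation error is at most the threshold in (c).

Over all $j$, there are at most $p|\mathcal N|^2$ tests of type (b) and $Cpn^2$ of type (c). These error bounds therefore hold together with probability at least $1-C/n$. Work on this event.

*Step 3: no false selection.* Let $j\notin S^*$. On the range (12), $\Lambda(t|\mathbf Z_i(x))=H(\tau)$, where $\tau\in(\tau_L,\tau_U)$ solves $\mathbf Z_i(x)^T\boldsymbol\beta(\tau)=t$. This equation does not involve $x$. Since $\mu$ has mean zero, $\theta_j(\mathbf b)=0$ for every eligible $\mathbf b$. Neither (b) nor (c) selects $j$.

*Step 4: detection.* Let $j\notin\hat S$ and $k\in\mathcal K$. Put $t_i=Q(\tau_k|\mathbf Z_i(0))$, so that $t_i-Q(\tau_k|\mathbf Z_i(x))=-x\beta_j(\tau_k)$. For $x\neq0$, the quantity
$$x\{\Lambda(t_i|\mathbf Z_i(x))-H(\tau_k)\}$$
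has the sign of $-\beta_j(\tau_k)$, and its absolute value is $\asymp x^2|\beta_j(\tau_k)|$. Integrate over $x$ and use $|\mathbf Z_i^T\mathbf b_k-t_i|\le Cn^{-2}$ to get
$$c|\beta_j(\tau_k)|-C/n\le|\theta_j(\mathbf b_k)|\le C|\beta_j(\tau_k)|+C/n. \tag{13}$$

Since no test selected $j$, each contrast is at most twice its threshold. For $k,k'\in\mathcal K$, this gives
$$|\theta_j(\mathbf b_k)-\theta_j(\mathbf b_{k'})|\le C\big\{\rho\sqrt{|\tau_k-\tau_{k'}|}+\rho^2\big\},$$
$$|\theta_j(\mathbf b_k)-\theta_j(\tilde{\mathbf b}_k)|\le C\rho\sqrt\epsilon,$$
$$|\theta_j(\tilde{\mathbf b}_k)-\theta_j(\tilde{\mathbf b}_{k'})|\le C\big\{\sqrt{|\tau_k-\tau_{k'}|L/n}+\rho\sqrt\epsilon\big\}.$$
The last bound also holds for $k'=0$.

Every point of $\mathcal T$ is within $1/n$ of some $\tau_k$ with $k\in\mathcal K$, and $\beta_j$ is Lipschitz there. The last two bounds with $k'=0$, and (13), give $\sup_{\mathcal T}|\beta_j|\le Ca_n(1)$.

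Finally, suppose that $\tau,\tau'\in\mathcal T$, $\beta_j(\tau')=0$ and $|\tau-\tau'|\le w$, where $w\ge\rho^2$. Take the nearest grid levels $\tau_k,\tau_{k'}$ in $\mathcal T$. By (13), $|\theta_j(\mathbf b_{k'})|\le C/n$. The first bound gives $|\beta_j(\tau)|\le C\rho\sqrt w$. The other two give $|\beta_j(\tau)|\le C\{\sqrt{wL/n}+\rho\sqrt\epsilon\}$. The smaller of these is at most $Ca_n(w)$. Enlarging $C$ completes the proof. □

**PROOF OF THEOREM 4.2.** *Step 1: a family of models.* Let the covariates be independent uniform signs, with no censoring. Condition (C1) follows from the Khintchine and Hoeffding inequalities, and (C3) is immediate.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix an interval $[t_0,t_0+c_1]$, with $c_1\le1$, whose image under $\Phi$ lies in the middle third of $[\tau_L,\tau_U]$ and hence in $\mathcal T$. Let $G$ be continuously differentiable and supported in this interval, with $g=G'$ satisfying $|g|\le\varphi/2$. For a slope vector $\boldsymbol\gamma$ with $\gamma_j=0$, define $P_{j,G,\boldsymbol\gamma}$ by
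$$T=\sum_{l\ge1}\gamma_lZ^{(l)}+U,\qquad \Pr(U\le t|\mathbf Z)=\Phi(t)+Z^{(j)}G(t).$$

Put $Q_\pm=(\Phi\pm G)^{-1}$. Then (1) holds with $\beta_0=(Q_++Q_-)/2$, $\beta_j=(Q_+-Q_-)/2$ and the other slopes equal to $\gamma_l$. Each $\mathbf z^T\boldsymbol\beta'$ is a convex combination of $Q_+'$ and $Q_-'$. So (C2) holds for bounded $\boldsymbol\gamma$, with $q$ proportional to $1/\varphi(\Phi^{-1})$.

The function $\beta_j$ vanishes outside the $\Phi$-image of any interval that supports $G$. If $|G|$ is largest at $t^*$, then $|\beta_j(\Phi(t^*))|\ge\|G\|_\infty$, because both densities are at most 1. Hence $j\in S(\|G\|_\infty,w)$ whenever $G$ is supported in an interval of length at most $w$.

It suffices to treat the two terms of $a$ separately. Let $\psi(u)=16u^2(1-u)^2$ on $[0,1]$ and $\psi=0$ elsewhere. Then $\max\psi=1$, $|\psi'|\le4$, $\int|\psi'|=2$, and $\psi'$ is 32-Lipschitz.

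*Step 2: the first term.* Take $a=c\sqrt{wL/n}$, $\ell=c_1w$, $G(t)=a\psi((t-t_0)/\ell)$ and $\boldsymbol\gamma=0$. Since $w\ge L/n$, we have $|g|\le\varphi/2$ for small $c$. Also $\int g^2/\varphi\le Cc^2L/n$.

Compare the law with $G=0$ to the uniform mixture of the $P_{j,G,0}$ over $j$. The likelihood ratios for different $j$ are uncorrelated under the former law. The chi-squared divergence for $2n$ observations is thus
$$p^{-1}\Big\{\Big(1+\int g^2/\varphi\Big)^{2n}-1\Big\}\le p^{Cc^2-1}.$$
For small $c$, the total variation distance is at most $1/3$. Success requires $\check S=\emptyset$ under the first law and $\check S\ne\emptyset$ under each of the others. One of these laws has success probability at most $2/3$.

*Step 3: the second term.* If $s<(\log n)^2$, the second term is at most the first. So assume $s\ge(\log n)^2$. Put
$$a=cr\sqrt{w\wedge r}\,(\log n)^{-3/2},\qquad M=2\lceil3\log n\rceil,\qquad \ell=\frac{c_1(w\wedge r)}{M+1},$$
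$$G(t)=a\binom M{M/2}^{-1}\sum_{l=0}^M(-1)^l\binom Ml\psi\Big(\frac{t-t_0}\ell-l\Big).$$
Then $\|G\|_\infty=a$, and $G$ is supported in an interval of length $c_1(w\wedge r)$. Since $w\wedge r\ge r^2$,
$$\|g\|_\infty\le4a/\ell\le Cc,\qquad \|g\|_2^2\le16(M+1)a^2/\ell\le Cc^2r^2.$$
The Fourier transform of $g$ contains the factor $(1-e^{-\mathrm i\omega\ell})^M$. Therefore
$$|\hat g(\omega)|\le2a|\omega\ell|^M\le2^{1-M}\qquad\text{for }|\omega|\le1/(2\ell). \tag{14}$$

Draw $\boldsymbol\gamma$ from the prior in Lemma C.3 that corresponds to $r$. Let $\mathbb P_1$ and $\mathbb P_0$ be the resulting laws of the sample under $P_{1,G,\boldsymbol\gamma}$ and $P_{1,0,\boldsymbol\gamma}$. All component laws satisfy (C4). Success requires $1\in\check S$ under $\mathbb P_1$ and $1\notin\check S$ under $\mathbb P_0$.

Averaging over $Z^{(1)}$ cancels $G$. So the data other than the signs $Z_i^{(1)}$ have the same law under both mixtures. Under $\mathbb P_0$, these signs are uniform and independent of each other and of the remaining data. Replace them one at a time by independent signs. Jensen's inequality and exchangeability give
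$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le n\zeta,\qquad \zeta=E_{\mathbb P_1}\big|E_{\mathbb P_1}\big(Z_1^{(1)}\mid\text{all other data}\big)\big|.$$

Let $\Pi$ be the posterior of $\boldsymbol\gamma$ under $\mathbb P_1$ given observations $2,\dots,2n$. Bayes' formula gives
$$\zeta=E\int|f(t)|\,dt,\qquad f(t)=\int g\Big(t-\sum_l\gamma_lZ_1^{(l)}\Big)\Pi(d\boldsymbol\gamma).$$
Under either prior, $f$ is supported in an interval of length at most $5\sqrt n$. The signs $Z_1^{(l)}$ are independent of $\Pi$. The Cauchy–Schwarz inequality and Plancherel's identity yield
$$\zeta^2\le\frac{5\sqrt n}{2\pi}\int|\hat g(\omega)|^2\,E\prod_l\cos\{\omega(\gamma_l-\gamma_l')\}\,d\omega,$$
where $\boldsymbol\gamma,\boldsymbol\gamma'$ are conditionally independent draws from $\Pi$. This pair has the same law as the true parameter and one posterior draw, so Lemma C.3 applies for small $c$.

By (14) and $\ell\ge n^{-2}$, frequencies $|\omega|\le1/(2\ell)$ contribute at most $4^{1-M}/\ell\le4n^{-6}$ to the integral. At all other frequencies, $r^2\omega^2\ge M^2/4\ge(\log n)^2$. By Lemma C.3, they contribute at most $C\|g\|_2^2\exp\{-c(\log n)^2\}\le n^{-6}$. Thus $n\zeta\le Cn^{-7/4}\le1/3$, and some component law has success probability at most $2/3$.

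When $r=\sqrt{s/n}$, all nonzero $\gamma_l$ are at least $1/2$. In both constructions, $|g(t)-g(t')|\le16a\ell^{-3/2}|t-t'|^{1/2}$, and $a\ell^{-3/2}\le C$ when $w=1$. This proves the last two assertions. □

## APPENDIX C: LEMMAS

**LEMMA C.1.** *Given $t_1<\dots<t_J$ and real numbers $\nu_1,\dots,\nu_J$, there is a nondecreasing $h:\mathbb R\to[1/K,1/c_0]$ such that $\sum_l\nu_l\{h(t_l)R(t_l)-1\}\le0$ for every nonincreasing $R$ with values in $[c_0,K]$.*

**PROOF.** The allowed vectors $(h(t_l))$ and $(R(t_l))$ form compact convex sets, and the expression is affine in each. By von Neumann's minimax theorem, its min-max equals its max-min. The latter is at most zero, because $h=1/R$ is allowed. Extend the optimal vector to a step function. Taking the optimal vector of least Euclidean norm makes the choice measurable. □

**LEMMA C.2.** *Suppose that (C2) and (C4) hold and $\epsilon\le c$.*

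(i) *For $\mathbf z\in\mathcal Z$, $\tau\in(0,\tau_U]$ and $t<Q(\tau_U|\mathbf z)$,*
$$\min\{\tau,|\Lambda(t|\mathbf z)-H(\tau)|\}\asymp\min\{\tau,|t-Q(\tau|\mathbf z)|/q(\tau)\}. \tag{15}$$
*On $[\tau_L,\tau_U]$, $q\asymp1$, and the functions $\beta_j$ and $\mathbf z^T\boldsymbol\beta$ are $C$-Lipschitz. For intervals $J\subseteq[Q(\tau_L|\mathbf z),Q(\tau_U|\mathbf z))$, $\Lambda(J|\mathbf z)$ is of the same order as the length of $J$.*

(ii) *For large $A$, there are $\mathbf v_1,\dots,\mathbf v_N\in\mathcal N$ such that, for all $\mathbf z\in\mathcal Z$,*
$$0<\mathbf z^T\{\boldsymbol\beta(\tau_k)-\mathbf v_k\}\le n^{-2}q(\tau_k),\qquad (k-1)/n<\Lambda(\mathbf z^T\mathbf v_k|\mathbf z)<k/n.$$
*For every interval $J\subseteq(-\infty,Q(\tau_U|\mathbf z))$,*
$$\Big|\frac1n\sum_k1\{\mathbf z^T\mathbf v_k\in J\}-\Lambda(J|\mathbf z)\Big|\le\frac2n. \tag{16}$$

**PROOF.** Iterating the condition on $q$ gives $c\tau^C\le q(\tau)\le C\tau^{-C}$. Taking entries $0$ and $\pm1$ for $\mathbf z$ in (C2) gives $|\beta_j'|\le Kq$ for every $j$.

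For (15), write $\Lambda(t|\mathbf z)=H(u)$ and note that $|H(u)-H(\tau)|\asymp|u-\tau|$. If $|u-\tau|\le\tau/2$, then $t=Q(u|\mathbf z)$, and (C2) gives $|t-Q(\tau|\mathbf z)|\asymp q(\tau)|u-\tau|$. Otherwise, monotonicity gives $|t-Q(\tau|\mathbf z)|\ge c\tau q(\tau)$, and both sides of (15) are of order $\tau$. The other statements in (i) follow from (C2) and the bounds on $q$.

For (ii), these bounds give $\|\boldsymbol\beta(\tau_k)\|_\infty\le n^C$ and $q(\tau_k)\ge n^{-C}$. Round each entry of $\boldsymbol\beta(\tau_k)$ to the nearest multiple of $n^{-A}$, and then lower the intercept by $(s+1)n^{-A}$. For large $A$, this gives the first pair of inequalities. The second pair follows from (15). Each cell $((k-1)/n,k/n)$ of the hazard scale thus contains exactly one of the values $\Lambda(\mathbf z^T\mathbf v_l|\mathbf z)$, which implies (16). □

The last lemma concerns two priors. Let $c_*$ be a small constant and put $\sigma=c_*r/\sqrt s$.

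- For $r=\sqrt{s/n}$, let $\gamma_2,\dots,\gamma_s$ be independent and uniform on $[1-\sigma,1+\sigma]$.
- For $r=\rho$, take $s-1$ disjoint blocks of $b=\lfloor(p-1)/s\rfloor$ indices from $\{2,\dots,p\}$. Independently in each block, choose one index uniformly and give it a coefficient uniform on $[\sigma,2\sigma]$.

All other entries of $\boldsymbol\gamma$ are zero.

**LEMMA C.3.** *In the setting of Theorem 4.2, let $s\ge2$, and let $G$ be as in Step 1 of its proof, with $\|g\|_2\le c_*r$. Draw $\boldsymbol\gamma$ from the prior, then $2n-1$ observations from $P_{1,G,\boldsymbol\gamma}$, and then $\boldsymbol\gamma'$ from the posterior. If $c_*$ is small, then for every real $\omega$,*
$$E\prod_l|\cos\{\omega(\gamma_l-\gamma_l')\}|\le3\exp\{-c\min(s,r^2\omega^2)\}.$$

**PROOF.** For the first prior, let $\boldsymbol\gamma^\circ$ have ones in positions $2,\dots,s$ and zeros elsewhere. For the second, let $\boldsymbol\gamma^\circ=0$. In both cases $\|\boldsymbol\gamma-\boldsymbol\gamma^\circ\|_2^2\le4c_*^2r^2$.

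Fix $\boldsymbol\gamma$ and put $Y=\sum_l(\gamma_l-\gamma_l^\circ)Z^{(l)}$. The likelihood ratio of $P_{1,G,\boldsymbol\gamma}$ to $P_{1,0,\boldsymbol\gamma^\circ}$ has second moment
$$Ee^{Y^2}+E\int\frac{g(t)^2}{\varphi(t+Y)}\,dt\le(1+C\|g\|_2^2)Ee^{Y^2}\le1+Cc_*^2r^2.$$
Here we used $Ee^{Y^2}\le(1-2\|\boldsymbol\gamma-\boldsymbol\gamma^\circ\|_2^2)^{-1/2}$.

Change measure so that the observations come from $P_{1,0,\boldsymbol\gamma^\circ}$, and keep the rule that generates $\boldsymbol\gamma'$ from them. Under the new measure, $\boldsymbol\gamma'$ is independent of $\boldsymbol\gamma$. For any nonnegative $F$, the Cauchy–Schwarz inequality gives
$$EF(\boldsymbol\gamma,\boldsymbol\gamma')\le e^{Cc_*^2nr^2}\sup_{\boldsymbol\gamma'}\{E_{\rm prior}F(\boldsymbol\gamma,\boldsymbol\gamma')^2\}^{1/2}. \tag{17}$$

*First prior.* Here $nr^2=s$. Put $\omega_0=1/(2\sigma)$. For $|\omega|\ge\omega_0$, $2\le l\le s$ and any real $u$,
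$$E_{\rm prior}\cos^2\{\omega(\gamma_l-u)\}\le\frac12+\frac12\Big|\frac{\sin2\omega\sigma}{2\omega\sigma}\Big|\le\frac{1+\sin1}2<1.$$
By (17), the expectation in the lemma is at most $e^{-cs}$ when $c_*$ is small.

Now let $|\omega|\le\omega_0$. We have $|\omega_0(\gamma_l-\gamma_l')|\le1$, and $e^{-u^2}\le\cos u\le e^{-u^2/2}$ for $|u|\le1$. So the product at $\omega$ is at most the product at $\omega_0$ raised to the power $\omega^2/(2\omega_0^2)$. By Jensen's inequality, its mean is at most $\exp(-cs\sigma^2\omega^2)$. Since $s\sigma^2=c_*^2r^2$, this is the required bound.

*Second prior.* Here $nr^2=sL$, and $\log b\ge L/3$ because $p\ge n\vee s^2$. By (17), the probability that $\boldsymbol\gamma$ and $\boldsymbol\gamma'$ choose the same index in at least half of the blocks is at most
$$e^{Cc_*^2sL}\{2^sb^{-(s-1)/2}\}^{1/2}\le e^{-s}.$$
Outside this event, at least $(s-1)/2$ factors in the product have the form $|\cos(\omega\gamma_l)|$ with $\gamma_l\in[\sigma,2\sigma]$. If $|\omega|\sigma\le1/2$, their product is at most $\exp\{-(s-1)\sigma^2\omega^2/4\}$.

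If $|\omega|\sigma>1/2$, each nonzero $\omega\gamma_l$ is uniform on an interval of length at least $1/2$. There is then an absolute $c'>0$ with $\Pr\{|\cos(\omega\gamma_l)|>1-c'\}\le1/8$. By Hoeffding's inequality, this happens in at most a quarter of the blocks, except with probability $e^{-(s-1)/32}$. Outside both exceptional events, the product is at most $(1-c')^{(s-1)/4}$. Adding the three bounds completes the proof. □
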